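# *Under one roof:* ALL PARTIAL WASSERSTEIN DISTANCES ON THE LINE FOR CONCAVE COSTS AND ARBITRARY WEIGHTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Partial optimal transport moves only a prescribed mass between two measures. The right mass is seldom known, so one wants the solutions for all masses. On the line, Chapel & Tavenard (2025) compute them in $\mathcal O(N\log N)$ time for $N$ samples, provided that the cost is $|x-y|$ and all weights are equal. We lift both restrictions. The cost may be any nondecreasing concave function of the distance, such as $|x-y|^p$ with $0<p\le1$, and is accessed only by evaluation. For equal weights we keep the optimal $\mathcal O(N\log N)$ bound. For arbitrary real weights, a deterministic $\mathcal O(N\log^2N)$ algorithm finds the order in which samples saturate and an implicit description of the solutions for all masses. The cost curve, which may have $\Theta(N^2)$ linear pieces, can then be listed in $\mathcal O(\log N)$ time per segment.

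## 1 INTRODUCTION

Optimal Transport (OT) compares two measures through the cheapest way of moving one onto the other. A few distant outliers can dominate this comparison, and there are two classical remedies. Partial transport (Caffarelli & McCann, 2010) leaves some mass in place. Concave costs (McCann, 1999) limit the influence of long trips.

The line matters because sliced methods reduce higher-dimensional problems to it. There, the PAWL algorithm of Chapel & Tavenard (2025) solves the partial problem for every mass in the time needed to sort the data. Angrick et al. (2026) obtained near-linear time for integer powers of the distance. Both works require equal weights, and Chapel and Tavenard leave unequal weights open. Both also match the selected samples in sorted order, which is no longer optimal for strictly concave costs.

In this paper we treat all concave costs and all weights. We show that the problem splits into layers, and that in each layer one family of disjoint paths carries the optimal matchings of every size. With unequal weights the layers may have quadratic total size, but their paths can still be built together in near-linear time. Section 2 reviews earlier work, Section 3 develops the solver, and Section 4 gives lower bounds.

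## 2 BACKGROUND ON OPTIMAL TRANSPORT

### 2.1 PARTIAL OPTIMAL TRANSPORT

Let $z_1\le\dots\le z_N$ be the samples of two discrete measures $\mu$ and $\nu$, with ties ordered arbitrarily. We identify a sample with its rank. Sample $i$ has weight $w_i>0$. Its sign is $\sigma_i=1$ if it is a source (from $\mu$) and $\sigma_i=-1$ if it is a target.

An *edge* $ij$ is a pair $i<j$ of opposite signs. It is *forward* if $i$ is a source and *backward* otherwise. It *covers* every $k$ with $i<k<j$. A plan gives a mass $\pi_e\ge0$ to each edge so that the load $\sum_{e\ni i}\pi_e$ is at most $w_i$. Sample $i$ is *saturated* if equality holds. For $0\le s\le\min(\mu(\mathbb R),\nu(\mathbb R))$, set

$$\mathrm{PW}(s)=\min\Big\{\sum_{ij}h(z_j-z_i)\,\pi_{ij}\ :\ \sum_e\pi_e=s\Big\}.$$

This convex piecewise linear function is the *profile* (Phatak et al., 2023). Arithmetic operations, comparisons and evaluations of $h$ take unit time.

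### 2.2 COMPUTATIONAL (PARTIAL) OPTIMAL TRANSPORT

| Reference | Cost | Weights | Masses | Time |
|---|---|---|---|---|
| Chapel & Tavenard (2025) | $\lvert x-y\rvert$ | equal | all | $\mathcal O(N\log N)$ |
| Angrick et al. (2026) | $\lvert x-y\rvert^p$, $p\in\mathbb N$ | equal | all | $\mathcal O(pN\log^2N)$ |
| Buss & Yianilos (1998) | concave | equal | largest only | $\mathcal O(N\log N)$ |
| Delon et al. (2012) | concave | arbitrary | largest only | $\mathcal O(N^3)$ |
| **Theorem 1(a)** | concave | equal | all | $\mathcal O(N\log N)$ |
| **Theorem 1(b)** | concave | arbitrary | all, implicitly | $\mathcal O(N\log^2N)$ |

Sato et al. (2020) allow arbitrary weights for tree metrics, but for one fixed penalty on discarded mass. We know of no earlier subquadratic algorithm for all masses with general concave costs. Inserting the table of interval costs of Delon et al. (2011) into a PAWL-type greedy loop would take quadratic time for equal weights and cubic time in general.

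Several of our tools are classical. The no-crossing rule and the layers appear in Aggarwal et al. (1995), McCann (1999) and Delon et al. (2012). Our minimal shortcuts are the minimal candidates of Buss & Yianilos (1998), who build on Marcotte & Suri (1991), and the negative local indicators of Delon et al. (2012). Algorithm 1 is a variant of the Buss–Yianilos scan. For perfect matchings, Proposition 4(a) is the hidden-arc theorem of Delon et al. (2011). Our contributions are the validity of this reduction for every cardinality at once, and the constructions of Sections 3.3 and 3.4.

## 3 PARTIAL WASSERSTEIN DISTANCES ON THE LINE WITH CONCAVE COSTS

**Theorem 1.** *Let $h:[0,\infty)\to\mathbb R$ be nondecreasing and concave. The following bounds are deterministic.*

*(a) For equal weights, nested optimal sets of matched samples and their costs can be computed for all cardinalities in $\mathcal O(N\log N)$ time and $\mathcal O(N)$ space.*

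*(b) For arbitrary weights, a data structure describing optimal loads for all $s$, nondecreasing in $s$, can be built in $\mathcal O(N\log^2N)$ time and $\mathcal O(N\log N)$ space. It gives explicitly the order in which samples saturate and the slope of $\mathrm{PW}$ at which each does so. It lists the profile from left to right in $\mathcal O(\log N)$ time per segment. For any given $s$, it returns an optimal plan in $\mathcal O(N\log^2N)$ time.*

The structure in (b) consists of at most $2N$ *fronts*, defined in Section 3.4. A *segment* is the contribution of one front to one linear piece of the profile. Segments and linear pieces thus coincide unless two fronts share a slope. All proofs are in the Appendix.

**Breaking ties.** Put $z_0=z_1$, $z_{N+1}=z_N$ and $q(d)=d(2N+2-d)$. For ranks $0\le i<j\le N+1$ we use the cost

$$c(i,j)=\big(h(z_j-z_i),\ q(j-i),\ j\big)\in\mathbb R^3,$$

ordered lexicographically. A plan that is optimal for $c$ is optimal for $h$. The first two coordinates give

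$$c(i',j')<c(i,j)\quad\text{if }[i',j']\subsetneq[i,j],\tag{M}$$

$$c(i,l)+c(j,k)<c(i,k)+c(j,l)\quad\text{if }i<j<k<l.\tag{C}$$

From now on, *optimal* means of least cost $c$ for the given mass or cardinality.

### 3.1 CUTTING THE PROBLEM INTO LAYERS

A *list* is an increasing sequence of samples with alternating signs. An *inner-optimal* matching of a list is one that is optimal among those leaving the first and last elements free.

**Proposition 1.** *In an optimal plan, edges with positive mass do not cross and cover only saturated samples. Likewise, the edges of an optimal or inner-optimal matching of a list do not cross and cover only matched elements of that list.*

Let $F_0=0$ and $F_i=F_{i-1}+\sigma_iw_i$. We view $F$ as a walk, in which sample $i$ is a *move* through the open interval $I_i$ between $F_{i-1}$ and $F_i$. Let $f_0<\dots<f_T$ be the distinct values of $F$. *Layer* $t$ is the list

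$$L_t=\{i:(f_{t-1},f_t)\subseteq I_i\},$$

and its thickness is $\omega_t=f_t-f_{t-1}$. Any matchings $M_t$ of the layers define a plan $\sum_t\omega_tM_t$.

**Proposition 2.** *(a) If each $M_t$ minimizes $c(M)-\lambda|M|$ in $L_t$ for a common $\lambda\in\mathbb R^3$, then $\sum_t\omega_tM_t$ is optimal. So is any convex combination of such plans with the same $\lambda$.*

*(b) If $\mu(\mathbb R)=\nu(\mathbb R)$, optimal perfect matchings of the layers give an optimal full plan.*

### 3.2 REDUCING A LAYER TO PATHS ($\mathcal O(N\log N)$ FOR EQUAL WEIGHTS)

Fix a list $L$. Write $L[u,v]$ and $L(u,v)$ for its closed and open intervals. An edge is *long* if its ends are not neighbors in $L$.

Choose a *potential* $P$ with $P(u)+P(v)=c(u,v)$ for all neighbors $u,v$. For any edge $uv$, the sum $P(u)+P(v)$ is the alternating sum of the costs between neighbors in $L[u,v]$.

**Definition 1** (Shortcut). *An edge $ab$ is a shortcut if $c(a,b)<P(a)+P(b)$. It is minimal if $L[a,b]$ contains no other shortcut.*

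**Proposition 3.** *Let $ab$ be a minimal shortcut. In every optimal or inner-optimal matching of $L$, of any size, an edge that meets $L(a,b)$ joins two neighbors in $L(a,b)$. If $L$ has no shortcut, these matchings have no long edge.*

A *reduction* of $L$ removes the interior of a minimal shortcut and repeats on the shorter list until no shortcut remains. The removed blocks and the remainder are its *paths*. By induction, every optimal matching uses only neighbors on paths. In particular, a list of even length has a unique optimal perfect matching. We write $W(L)$ for its cost, and define the *price* of an edge as

$$D(u,v)=W(L[u,v])-W(L(u,v)).$$

**Definition 2** (Roof, skeleton). *An edge $uv$ is a roof of $L$ if it belongs to the optimal perfect matching of $L[u,v]$. A skeleton of $L$ is a partition into shortcut-free lists, called paths, such that neighbors on a path form a roof of $L$ and every optimal matching of $L$ uses only such pairs.*

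**Proposition 4.** *(a) No edge of an optimal or inner-optimal matching has exactly one end covered by a given roof.*

*(b) Let $S\subseteq L$ be a list whose neighbors form roofs of $L$. Then every roof of $S$ is a roof of $L$. If $S$ has no shortcut, then $D(u,v)=P_S(u)+P_S(v)$ for every edge $uv$ of $S$, where $P_S$ is a potential of $S$.*

*(c) Every reduction yields a skeleton. The third coordinate of $D(u,v)$ lies in $(u,v]$.*

**Proposition 5.** *Let $M$ be an optimal matching of $L$ that is not maximum. Among pairs of consecutive free elements, take the pair $u<v$ of least price and rematch $L[u,v]$ perfectly and optimally. The result is optimal, and it differs from $M$ exactly along one path of any skeleton, between $u$ and $v$. Successive prices are nondecreasing.*

We call this operation a *step*.

> **Algorithm 1:** Skeleton of a list
>
> Push the first element on a stack, with potential $0$. For each further element $v$:
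> 1. Set $P(v)=c(u,v)-P(u)$, where $u$ is the top of the stack.
> 2. If some $a$ on the stack makes $av$ a shortcut, take the topmost such $a$. Pop everything above it, output these elements as a path, and return to 1.
> 3. Push $v$.
>
> Output the final stack as a path.

**Proposition 6.** *Algorithm 1 computes a skeleton in $\mathcal O(|L|\log N)$ time and $\mathcal O(|L|)$ space. Within the same bounds, one finds the longest roof starting and the longest roof ending at each element.*

This proves Theorem 1(a). With equal weights, each sample lies in exactly one layer, so all skeletons take $\mathcal O(N\log N)$ time. We then run the heap loop of PAWL on the paths. The candidates are the pairs of consecutive free elements of a path, with key $P(u)+P(v)$. These are exactly the augmenting paths in the skeletons, and each step changes $\mathcal O(1)$ of them. Propositions 5 and 2(a) show that every intermediate matching is optimal.

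### 3.3 BUILDING THE PATHS OF ALL LAYERS ($\mathcal O(N\log^2N)$)

For arbitrary weights, $\sum_t|L_t|$ can be quadratic. We therefore recurse on ranges of layers and contract whatever cannot change within a range, a pattern familiar from offline dynamic algorithms (Eppstein, 1994).

**Definition 3** (Piece). *A piece $Q$ over the layers $a,\dots,b$ is an increasing sequence of samples whose moves, clipped to the band $[f_{a-1},f_b]$, are nonempty and form a continuous walk that starts and ends on the boundary of the band. Its two anchors are fictitious samples whose ranks immediately precede and follow $Q$. Their moves extend this walk and cross the whole band. We write $Q_t$ for the list formed by $Q\cap L_t$ and the anchors.*

Cutting the layers at the heights $F_0$ and $F_N$ gives at most three *root* pieces. The recursion rests on the fact that forward roofs persist downwards.

**Proposition 7.** *Let $ij$ be a forward roof of $Q_{t'}$ and let $t\le t'$. Let $i_0$ be the last element of $Q_t$ with $i_0\le i$, and $j_0$ the first with $j_0\ge j$. Then $i_0j_0$ is a forward roof of $Q_t$, called the shadow of $ij$. The same holds for backward roofs with $t\ge t'$.*

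A roof and its shadow cover the same elements of $Q_t$.

A sample of $Q$ is *full* if it belongs to all layers $a,\dots,b$. If all samples are full, then $Q$ is *finished*, and one run of Algorithm 1 on $Q$, without anchors, serves its whole range.

Otherwise let $m=\lfloor(a+b)/2\rfloor$. Let $\mathcal R$ contain the longest forward roof at each element of $Q_m$. Take the samples of $Q$ that meet layers $a,\dots,m$, and group them by the set of roofs in $\mathcal R$ covering them. These groups are the *lower children* of $Q$. The *upper children*, over $m+1,\dots,b$, are defined likewise from the backward roofs of $Q_{m+1}$.

**Proposition 8.** *Every child $R$ of $Q$ is a piece. For each layer $t$ in its range:*

*(a) No edge of an optimal matching of $Q\cap L_t$ leaves $R$.*

*(b) Replace the anchors of $R$ by the last element of $Q_t$ before $R$ and the first one after $R$. Then every roof of $R_t$ becomes a roof of $Q_t$.*

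Call a full sample *quiet* if it is an end of no long roof of any $Q_t$. By (b), it stays quiet in all descendants.

**Proposition 9.** *A sample of $Q$ is quiet if it passes the following test: it and its two neighbors in $Q$ (anchors included) are full, it is an end of no long forward roof of $Q_a$, and it is an end of no long backward roof of $Q_b$. Over all unfinished pieces at a given depth, the test fails $\mathcal O(N)$ times.*

Stretches of quiet samples can be contracted, which gives the following bound. We write $D_t$ for the price in $L_t$.

**Proposition 10.** *Skeletons of all layers can be built implicitly in $\mathcal O(N\log^2N)$ time and $\mathcal O(N\log N)$ space. A query $(t,u,v)$, for an edge $uv$, takes $\mathcal O(\log N)$ time. It returns $D_t(u,v)$ if $u$ and $v$ lie on one path of layer $t$, and $+\infty$ otherwise.*

### 3.4 CHOOSING THE NEXT SATURATED SAMPLE ($\mathcal O(N\log^2N)$)

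A step in layer $t$ adds mass $\omega_t$. Suppose we always perform, gradually, a cheapest step available in any layer. By Propositions 2(a) and 5, we pass through optimal plans of every mass. The slopes of the profile are the first coordinates of the prices. There may be quadratically many steps, so we process them in batches.

**Proposition 11.** *(a) On the layers containing both $u$ and $v$, the price $D_t(u,v)$ is nonincreasing in $t$ if $uv$ is forward, and nondecreasing if it is backward.*

*(b) The steps can be chosen so that the following always holds. The layers in which an unsaturated sample is free form an interval, and these intervals are the moves of a continuous walk. The next step joins the two samples at a turn of this walk, in the layer at the tip of the turn.*

Each step thus shaves one layer off a peak or a valley. A *front* consists of the steps performed at one turn until one of its two samples saturates. It is described by a pair of samples and an interval of layers.

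Whenever two samples become neighbors in the walk, we record the height at which their moves meet. The two ends of the walk stay at $F_0$ and $F_N$. To each turn we attach the sequence of its prices, starting from its recorded height and going inwards. We pad it with $+\infty$ where either sample leaves the layers. By (a) this sequence is sorted, and we break ties within it by position.

Suppose $n_u$ layers lie between the two heights recorded at the ends of sample $u$. The *key* of $u$ is the $n_u$-th smallest entry in the sequences at these two ends. An end that is not a turn contributes only $+\infty$.

> **Algorithm 2:** All fronts
>
> Build the structure of Proposition 10. Estimate each key by binary search (Appendix A.2) and store the estimates in a heap. While the walk has a turn:
> 1. Remove the sample of least estimate, or both samples if two share it.
> 2. Close the adjacent fronts at the height where the removed samples saturate.
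> 3. Join the surviving neighbors at this height and recompute their estimates.

Appendix A.2 proves correctness and completes the proof of Theorem 1(b).

## 4 LOWER BOUNDS

Theorem 1(a) is optimal, and the output of Theorem 1(b) has to be implicit.

**Proposition 12.** *(a) For equal weights and $h(x)=x$, finding the saturation order takes $\Omega(N\log N)$ comparisons, even on sorted input.*

*(b) For every strictly increasing concave $h$, the largest number of linear pieces of the profile with arbitrary weights is $\Theta(N^2)$.*

## 5 CONCLUSION AND PERSPECTIVES

The guarantee of PAWL extends to every nondecreasing concave cost. With one more logarithmic factor and an implicit output, it also extends to arbitrary weights. Our results are theoretical, and we report no experiments. They do not apply to strictly convex costs. We do not know whether the extra logarithm in Theorem 1(b) is necessary.

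## REFERENCES

- A. Aggarwal, A. Bar-Noy, S. Khuller, D. Kravets, B. Schieber. Efficient minimum cost matching and transportation using the quadrangle inequality. *J. Algorithms*, 1995.
- R. Ahuja, T. Magnanti, J. Orlin. *Network Flows*. Prentice Hall, 1993.
- S. Angrick, J. Conradi, M. Csikós, N. Hastrich, D. Mittal, A. Nusser, K. Onak, S. Raghvendra. Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875, 2026.
- S. Buss, P. Yianilos. Linear and $O(n\log n)$ time minimum-cost matching algorithms for quasi-convex tours. *SIAM J. Comput.*, 1998.
- L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Ann. of Math.*, 2010.
- L. Chapel, R. Tavenard. One for all and all for one: Efficient computation of partial Wasserstein distances on the line. *ICLR*, 2025.
- J. Delon, J. Salomon, A. Sobolevski. Minimum-weight perfect matching for non-intrinsic distances on the line. arXiv:1102.1558, 2011.
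- J. Delon, J. Salomon, A. Sobolevski. Local matching indicators for transport problems with concave costs. *SIAM J. Discrete Math.*, 2012.
- D. Eppstein. Offline algorithms for dynamic minimum spanning tree problems. *J. Algorithms*, 1994.
- Z. Galil, R. Giancarlo. Speeding up dynamic programming with applications to molecular biology. *Theoret. Comput. Sci.*, 1989.
- D. Johnson, T. Mizoguchi. Selecting the $K$th element in $X+Y$ and $X_1+X_2+\dots+X_m$. *SIAM J. Comput.*, 1978.
- O. Marcotte, S. Suri. Fast matching algorithms for points on a polygon. *SIAM J. Comput.*, 1991.
- R. McCann. Exact solutions to the transportation problem on the line. *Proc. R. Soc. A*, 1999.
- A. Phatak, S. Raghvendra, C. Tripathy, K. Zhang. Computing all optimal partial transports. *ICLR*, 2023.
- R. Sato, M. Yamada, H. Kashima. Fast unbalanced optimal transport on a tree. *NeurIPS*, 2020.

# A APPENDIX

## A.1 PROOFS

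*Proof of Proposition 1.* An unsaturated sample covered by an edge has the sign of one of its ends. Substituting it for that end lowers the cost, by (M).

Now let $ik$ and $jl$ be used, with $i<j<k<l$. If $\sigma_i=\sigma_j$, the edges $il$ and $jk$ are cheaper by (C). Otherwise $ij$ and $kl$ are cheaper by (M).

For plans we exchange a small mass, and for matchings a unit mass. No exchange uses a free end of the list. ∎

**Lemma 1.** *Let $\pi$ be an optimal plan. In each $I_i$, lay out the edges going right from $i$ as consecutive intervals of lengths $\pi_e$, starting from $F_i$, nearest partner first. Lay out the edges going left in the same way, starting from $F_{i-1}$. Then each edge of positive mass receives the same interval $J_e$ at both ends.*

*Proof.* The intervals do not overlap, since the load is at most $w_i$. Let $\pi_{ij}>0$. Let $\alpha$ and $\beta$ be the masses that $i$ and $j$ exchange with the samples between them. These samples are saturated and their edges stay in $[i,j]$, so

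$$F_{j-1}-F_i=-\sigma_i\alpha-\sigma_j\beta.$$

At $i$, the interval starts at $F_i-\sigma_i\alpha$ and runs in direction $-\sigma_i$. At $j$, it starts at $F_{j-1}+\sigma_j\beta$ and runs in direction $\sigma_j$. The starting points and the directions agree. ∎

*Proof of Proposition 2.* By Lemma 1, an optimal plan equals $\int M(\theta)\,d\theta$, where $M(\theta)=\{e:\theta\in J_e\}$ is a matching of the layer at height $\theta$. Its cost minus $\lambda$ times its mass is therefore at least

$$\sum_t\omega_t\min_M\big(c(M)-\lambda|M|\big),$$

where $M$ ranges over matchings of $L_t$. The plans in (a) attain this bound, so they are optimal.

In (b), all layers have even length and almost every $M(\theta)$ is perfect. The optimal cost is thus at least $\sum_t\omega_tW(L_t)$, and this value is attained. It also follows that almost every $M(\theta)$ is optimal. ∎

*Proof of Proposition 3.* Suppose $u$ and $v$ are free and $L(u,v)$ is perfectly matched in neighboring pairs. *Flipping* $[u,v]$ means matching $L[u,v]$ in neighboring pairs instead. This adds one edge and costs $P(u)+P(v)$. If $L[u,v]=(v_1,\dots,v_{2r})$, the third coordinate of this cost is

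$$v_2-v_3+v_4-\dots+v_{2r}\in(u,v],\tag{1}$$

and it is less than $v$ when $r\ge2$. Hence a long edge that is not a shortcut satisfies $c(u,v)>P(u)+P(v)$.

Let $M$ be optimal or inner-optimal. Suppose it has a long edge within a shortcut-free interval of $L$, and take a shortest one, $uv$. By Proposition 1, its interior is matched in neighboring pairs. Deleting $uv$ and flipping lowers the cost, a contradiction. This proves the last assertion. It also shows that the edges of $M$ inside $U=L(a,b)$ join neighbors.

The elements of $U$ that are not matched within $U$ are even in number. Group them into consecutive couples $p<p'$. In each couple, $p$ has the sign of $b$, $p'$ has the sign of $a$, and $L(p,p')$ is matched in neighboring pairs. We must show that $p$ and $p'$ are free.

Put $\delta=P(p)+P(p')$. The edge $ab$ is a shortcut, whereas $ap$ and $p'b$ are not. Therefore

$$\delta+c(a,b)<c(a,p)+c(p',b).\tag{2}$$

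Suppose $p$ is matched to some $x\le a$. By (2) and (M), $\delta<c(a,p)\le c(x,p)$. There are three cases.

- *$p'$ is free.* Delete $xp$ and flip $[p,p']$. The cost decreases.
- *$p'$ is matched to $x'\le a$.* Then $x'<x$, since edges do not cross. Delete both edges, add $x'x$, and flip $[p,p']$. The cost decreases, since $c(x',x)<c(x',p')$.
- *$p'$ is matched to $y\ge b$.* Delete both edges, add $xy$, and flip $[p,p']$. By (C),
$$c(x,y)+c(a,p)\le c(x,p)+c(a,y),\qquad c(a,y)+c(p',b)\le c(a,b)+c(p',y).$$
Adding these to (2) gives $c(x,y)+\delta<c(x,p)+c(p',y)$, so the cost decreases.

Each exchange preserves the cardinality and uses no free end of $L$. Hence $p$ is not matched to the left. Symmetrically, $p'$ is not matched to the right.

If $p$ were matched to the right, its edge would cover $p'$, and Proposition 1 would force $p'$ to be matched to the right too. So $p$ is free, and by symmetry so is $p'$. ∎

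*Proof of Proposition 4.* (a) Let $ij$ be a roof, and reduce $L[i,j]$. The remainder contains $i$ and $j$, and the optimal perfect matching pairs its neighbors. So the remainder is $\{i,j\}$. Being a minimal shortcut depends only on the interval it spans, so these removals also begin a reduction of $L$. Apply Proposition 3 to each in turn. After each removal, the rest of the matching is still optimal, or inner-optimal, in the shorter list.

(b) Let $uv$ be an edge of $S$, and apply (a) in $L[u,v]$. The optimal perfect matching splits into optimal perfect matchings of $S[u,v]$ and of the interiors of the roofs between neighbors of $S$. This proves the first claim.

The optimal perfect matching of $L(u,v)$ is inner-optimal in $L[u,v]$, so it splits in the same way. Hence $D(u,v)=W(S[u,v])-W(S(u,v))$. If $S$ has no shortcut, both matchings pair neighbors, and the difference is $P_S(u)+P_S(v)$.

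(c) A minimal shortcut is a roof of the current list, by Proposition 3. By (b) and induction, neighbors in the current list always form roofs of $L$. So the paths form a skeleton. For the last claim, apply (b) and (1) to the remainder of a reduction of $L[u,v]$. ∎

*Proof of Proposition 5.* By Proposition 1, the elements between consecutive free elements $u,v$ are matched among themselves, and optimally so. Thus $uv$ is an edge, and rematching costs $D(u,v)$.

We use the successive shortest path theorem (Ahuja et al., 1993, §9.7). It states that augmenting a minimum-cost bipartite $k$-matching along a cheapest augmenting path gives a minimum-cost $(k+1)$-matching, and that the increments are nondecreasing. It applies to our costs because finitely many lexicographic comparisons are reproduced by the scalar $c_1+\varepsilon c_2+\varepsilon^2c_3$ for small $\varepsilon$.

Apply it in a skeleton. Some optimal matching $M'$ of the next size arises by flipping a stretch of a path with free ends $u,v$. By Proposition 4(b), this costs $D(u,v)$. Every element of $L(u,v)$ lies on this stretch or is covered by an edge of $M$ or $M'$, so it is matched in $M$. Thus $u,v$ are consecutive free elements, and the least price is the optimal increment.

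Finally, the matchings before and after a step are both optimal, so both lie in any skeleton. Their matched sets differ only by the two chosen elements. Their symmetric difference is therefore the stretch between these elements. ∎

*Proof of Proposition 7.* The walk is above layer $t$ just after $i$ and just before $j$. So $i_0$ is a source and $j_0$ is a target. Both exist because of the anchors.

Keep only the clipped moves from $i$ to $j$. Change the weights of $i$ and $j$ so that this walk starts and ends at $f_{t-1}$. Take an optimal full plan of the resulting balanced instance, and apply Lemma 1. By the proof of Proposition 2(b), almost every $M(\theta)$ is the unique optimal perfect matching of its layer. Hence $J_{ij}$ contains $(f_{t'-1},f_{t'})$.

Sample $i$ is saturated and has no edge going left, and $j$ is its farthest partner. So $J_{ij}$ extends down to $f_{t-1}$. It follows that $ij$ is a roof of the list formed by $i$, the elements of $Q_t$ between $i$ and $j$, and $j$.

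It remains to see that *moving an end of a roof outwards preserves it*. Replacing $i$ by $i_0<i$ raises the cost of a perfect matching by $c(i_0,k)-c(i,k)$, where $k$ is the partner of $i$. By (C), this increase is smallest for $k=j$. The right end is symmetric.

Exchanging $\mu$ and $\nu$ gives the statement for backward roofs. ∎

*Proof of Proposition 8.* We treat lower children. Consider two successive samples of the clipped walk that fall in different groups. Between them, the walk passes just after the left end or just before the right end of a roof in $\mathcal R$. At such a point it is at the top of the band. A group is therefore a union of stretches that begin and end either at the top of the band or at an end of the walk of $Q$. Their concatenation is a piece.

(a) The optimal matchings of $Q\cap L_t$ are the inner-optimal matchings of $Q_t$. Apply Proposition 4(a) to the shadows of the roofs in $\mathcal R$.

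(b) Let $S\subseteq Q_t$ be $R_t$ with its anchors replaced. The walks of $Q$ and $R$ are on the same side of layer $t$ where $R$ starts, and also where it ends. So the replacement preserves signs. It can only move the ends outwards, so roofs of $R_t$ become roofs of $S$. By Proposition 4(b), it suffices to show that neighbors $x<y$ of $S$ form a roof of $Q_t$.

An element $k\in Q_t(x,y)$ lies between the first and last samples of $R$ but is not in $R$. A roof covering $R$ also covers $k$. Hence some roof of $\mathcal R$ covers $k$ and no sample of $R$. This roof lies between the first and last samples of $R$, so its shadow covers $k$ and no element of $S$. The shadow therefore lies in $[x,y]$.

By Proposition 4(a), the optimal perfect matching of $Q_t[x,y]$ joins $k$ to neither $x$ nor $y$. This holds for every $k$, so it joins $x$ to $y$. ∎

*Proof of Proposition 9.* Suppose $u$ and its neighbors are full. A long forward roof with end $u$ covers one of these neighbors. Its shadow in $Q_a$ still has end $u$ and covers that neighbor. Backward roofs behave likewise in $Q_b$. This proves that the test is sound.

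Fix a depth. A sample that is not full has an endpoint of its interval strictly inside the band. This happens in at most two pieces per sample. Such samples and their neighbors account for $\mathcal O(N)$ failures.

We next count samples $p$, other than anchors, that are left ends of long forward roofs in the lowest layer of their piece. Charge $p$ to its successor $p'$ in that layer, which is not an anchor. We claim that, under each root, $p'$ is charged at most once at this depth.

Suppose it is charged in two pieces. Their ranges are disjoint. Let $Q$ be their last common ancestor, with middle layer $m$. Then $p'\in Q_m$, since the layers containing $p'$ form an interval.

In the higher piece there are roofs $pp'$ and $pj$ with $j>p'$. Lift them to $Q$ by Proposition 8(b), and take their shadows in $Q_m$. We obtain forward roofs $p_0p'$ and $p_0j_0$ with $p_0<p'<j_0$.

The longest roof starting at $p_0$ covers $p'$ and no sample $k\le p_0$. The longest roof ending at $p'$ covers every sample between $p_0$ and $p'$, but not $p'$. So $p'$ is the first sample of its lower child of $Q$, and of every descendant containing it. In the lower piece its predecessor is thus an anchor, a contradiction.

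Right ends and backward roofs are counted symmetrically. ∎

*Proof of Proposition 11.* (a) Let $uv$ be forward. Keep the samples from $u$ to $v$, and change the weights of $u$ and $v$ so that the walk starts and ends at $\theta\in I_u\cap I_v$. Let $V(\theta)$ be the optimal cost of a full plan. The weights are affine in $\theta$, so mixing plans shows that $V$ is convex.

Raising $\theta$ within layer $t$ replaces $L_t[u,v]$ by $L_t(u,v)$ on the heights crossed. By Proposition 2(b), $V$ has slope $-D_t(u,v)$ there. Hence $D_t(u,v)$ is nonincreasing. The backward case is symmetric.

(b) Initially the walk is $F$. Assume that the free intervals form a walk, and let a cheapest available step join $u$ and $v$ in layer $t$. We show that every sample $k$ with $u<k<v$ is saturated.

Perform half of the step, which leaves the load of $k$ unchanged. The plan is optimal, $u$ and $v$ are unsaturated, and all skeleton edges from $u$ to $v$ have positive mass. If $k$ is not on this stretch, it is covered, and hence saturated.

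Suppose $k$ is on the stretch and unsaturated. It is joined to one of $u,v$ by an even number of edges. We may alternately add and subtract a small mass along them, in either direction, without changing the total mass. The third coordinate of the cost change is a nonzero multiple of $(v_2-v_3)+\dots+(v_{2r}-v_{2r+1})$, where $v_1<\dots<v_{2r+1}$ are the samples involved. This is nonzero, which contradicts optimality.

So $u$ and $v$ are neighbors in the walk and form a turn. They are consecutive free elements in the layer at its tip. By (a), their price there is at most $D_t(u,v)$. We may therefore perform that step, and it preserves the walk. ∎

*Proof of Proposition 12.* (a) Place $N/2$ source–target pairs far apart, with distinct gaps. The saturation order sorts the gaps, so $(N/2)!$ different outputs are needed.

(b) There are at most $N^2$ steps. For the lower bound, put $\gamma=h(1)$ and take alternating samples

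$$u_r<\dots<u_0<v_0<\dots<v_r,$$

each of weight $r$. Give the central gap cost $\gamma$. Give the gaps $u_ku_{k-1}$ and $v_{k-1}v_k$ cost $\gamma+(2k-1)\eta$. This is possible for small $\eta>0$, since $h$ is continuous and strictly increasing near $1$.

For small $\eta$ there is no shortcut: alternating sums are close to $\gamma$, while long edges cost at least $h(2)$. By induction, the steps join $u_k$ and $v_k$ at slope $\gamma+2k\eta$, and each choice is strict.

Now move $v_0$ to the right by a small $\delta$. The order of the steps is unchanged. For $k\ge1$, the $k$-th slope changes by $(-1)^k\Delta(\delta)$, where $\Delta$ is the increase in the central cost plus the decrease in the next one. The function $\Delta$ is continuous and strictly increasing.

Replace $v_0$ by $r$ unit samples with distinct small shifts. Each of the $r$ layers contains one of them. We obtain at least $r^2$ distinct slopes with $N=3r+1$. ∎

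## A.2 COMPUTATIONAL COMPLEXITY

*Proof of Proposition 6.* The stack never contains a shortcut. So each shortcut selected is minimal in the list formed by the stack and the unread elements, and Algorithm 1 performs a reduction. It makes $\mathcal O(|L|)$ existence tests. Walking down to $a$ is paid for by the elements popped.

A test needs the minimum of $g_a(v)=c(a,v)-P(a)$ over the stack elements $a$ of one sign. By (C), $g_{a'}-g_a$ is increasing on ranks $v>a'$ whenever $a<a'$. A newly pushed element is thus minimal on an initial interval of the ranks to its right.

As in Galil & Giancarlo (1989), we store the lower envelope for each sign as an array $(a_1,r_1),\dots,(a_d,r_d)$, with $r_1>\dots>r_d>r_{d+1}=0$. Here $g_{a_k}$ is minimal on the ranks of $(r_{k+1},r_k]$ beyond the newest element. A test is one binary search.

To push $a$, we find the last rank $r>a$ at which $g_a$ is minimal, by binary search over the $r_k$ and then within one interval. If $r$ exists, we drop the entries with $r_k\le r$ and append $(a,r)$. This changes only the length of the array and one cell. Saving their old values lets us undo the push in constant time when $a$ is popped. The bounds follow.

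To find longest forward roofs, start the scan at the first source. When a target $v$ is pushed, the element $u$ beneath it is its partner in the optimal perfect matching of the prefix. So $uv$ is a roof, and by Proposition 4(a) no longer roof ends at $v$. Three symmetric scans give the other cases. ∎

*Proof of Proposition 10.* We store a piece as a sequence of *items*. An item is either a sample or a *run* of consecutive quiet samples. A run has its own potential. It stores its size, its first and last samples, and their potentials. Two potentials of a list differ by $\sigma_u\kappa$ for a constant $\kappa$. So one offset $\kappa$ relates the potential of a run to that of any list containing it.

The shortcuts selected by Algorithm 1 are long roofs, so their ends are not quiet. A run can therefore be pushed and popped in constant time and left out of the envelopes. A scan of $n$ items takes $\mathcal O(n\log N)$ time.

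For an unfinished piece, we scan $Q_a$ and $Q_b$, apply the test of Proposition 9, and merge consecutive quiet items. We then scan $Q_m$ and $Q_{m+1}$ to form the children. Roofs between neighbors can be ignored here, as they cover only samples removed by clipping. Long roofs never split a run.

To form the groups, label each item by the intersection of the open intervals of the roofs covering it. Two items belong to the same group exactly when their labels agree. A sweep with two heaps, followed by a sort, does this in $\mathcal O(n\log N)$ time. A finished piece needs a single scan.

By Proposition 9, the unfinished pieces at each depth have $\mathcal O(N)$ items after merging. Their children have at most twice as many. There are $\mathcal O(\log N)$ depths, which gives the time and space bounds. By Proposition 8, the paths of the finished pieces whose range contains $t$ form a skeleton of $L_t$.

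Each item points, with an offset, to the items containing it at the next depth, or to its final path. A query follows these pointers for $u$ and $v$ towards layer $t$. If they reach the same path, it returns $P(u)+P(v)$. This equals $D_t(u,v)$ by Proposition 4(b). ∎

*Proof of Theorem 1(b).*

**Keys.** Finite prices at different current turns are distinct, since their third coordinates lie in disjoint intervals by Proposition 4(c). Prices are nondecreasing over time. So the steps already performed at the current turns form an initial part of the merged sequences, and the process continues in merged order until a sample saturates. The next sample to saturate is thus the one of least key. Two samples share this key only if the same step saturates both.

**Estimates.** Let $\alpha$ and $\beta$ be the two sequences of $u$, let $n=n_u$, and put $\alpha_0=\beta_0=-\infty$. The key is

$$\min_{0\le r\le n}\max(\alpha_r,\beta_{n-r}).$$

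Queries give sequences $\alpha'\ge\alpha$ and $\beta'\ge\beta$, which need not be sorted. By Proposition 5, they are exact on every step that is actually performed.

Consider the predicate $\alpha'_r<\beta'_{n-r+1}$, declared true at $r=0$ and false at $r=n+1$. Binary search finds an $r$ at which it is true while it is false at $r+1$. Our estimate is $\max(\alpha'_r,\beta'_{n-r})$. It is never below the key.

Suppose $u$ is the next to saturate, after $r^*$ steps from $\alpha$ and $n-r^*$ from $\beta$. Then

$$\alpha'_r=\alpha_r<\beta_{n-r+1}\le\beta'_{n-r+1}\quad(1\le r\le r^*),$$

$$\beta'_{n-r+1}=\beta_{n-r+1}<\alpha_r\le\alpha'_r\quad(r^*<r\le n).$$

So the search returns $r^*$, and the estimate is exact. Algorithm 2 therefore removes the correct samples, and $r^*$ gives the height at which they saturate.

The algorithm computes $\mathcal O(N)$ estimates, each in $\mathcal O(\log^2N)$ time. Each removal creates at most one turn, so there are at most $2N$ fronts. The removals and their keys give the saturation order and the corresponding slopes.

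**Listing the profile.** Slopes are monotone along a front, and we can locate any threshold among them in $\mathcal O(\log N)$ time. For this, we also run Algorithm 1 on $Q\cap L_m$ in every unfinished piece, within the same preprocessing bounds. A binary search then descends the recursion once, keeping track of the items of the front's two samples. If $m$ lies outside the front, it moves towards the front. Otherwise it reads $D_m(u,v)$ in constant time, by Propositions 4(b), 5 and 8. In a finished piece the price is constant.

Each segment is thus found in $\mathcal O(\log N)$ time, and its mass is a difference of two heights $f_t$. A heap merges the segments of all fronts by slope.

**One prescribed mass.** Given $s>0$, we seek the slope $\lambda$ such that the steps of slope less than $\lambda$ have mass below $s$, while those of slope at most $\lambda$ have mass at least $s$. We use weighted-median selection (Johnson & Mizoguchi, 1978).

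In each round, take the median remaining slope of every front. As pivot, take the median of these values, weighted by the numbers of remaining steps. Threshold searches give the two masses at the pivot in $\mathcal O(N\log N)$ time. Either the pivot is $\lambda$, or at least a quarter of the remaining steps can be discarded. There are $\mathcal O(\log N)$ rounds.

Take all steps of slope below $\lambda$, and the common fraction of those of slope $\lambda$ that brings the mass to $s$. The profile is linear between the two masses, so the resulting loads are optimal. They are nondecreasing in $s$.

To obtain a plan, apply Proposition 10 with these loads as weights, omitting samples of load zero. This instance is balanced. By Proposition 2(b), it suffices to match each final path in neighboring pairs, with mass equal to the thickness of its band. Process paths and runs in reverse order of creation. Each accumulates one mass for each of the two ways of pairing neighbors, assigns these masses to the edges between its constituent items, and passes them on to those items. This visits $\mathcal O(N\log N)$ items and yields the plan in $\mathcal O(N\log^2N)$ total time. ∎
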